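\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\eqd}{\overset{d}{=}}

\title{\bf A short proof of periodic stationarity for the semi-L\'evy driven
continuous-time GARCH process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
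Mohammadi, Rezakhah and Modarresi considered the COGARCH($p,q$) equations driven
by a compound Poisson process whose rate and jump distribution are periodic. They
assumed that the drift matrix has distinct eigenvalues with negative real parts
and that a logarithmic moment of the jumps is small enough. They showed that the
state, sampled once per period, then converges in distribution to the unique
solution of a fixed point equation. We give a short, self-contained proof of this
theorem. A state of zero volatility is fixed by every jump. Moving the origin to
such a state expresses the solution through an ordinary integral of the
fundamental matrix, and this integral converges by the strong law of large
numbers. Neither the theory of random recurrence equations nor a moment estimate
for their additive term is needed. The same integral gives the strictly
periodically stationary solution. The logarithmic condition has to hold only on
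average over a period, and the jumps may have infinite variance.

\medskip
\textit{AMS 2010 Subject Classification}: 60G10, 60G51, 60J75, 62M10, 91B70.

\medskip
\textit{Keywords}: COGARCH process; semi-L\'evy process; periodic stationarity;
variation of constants.
\end{abstract}

\section{Introduction}

The ARCH and GARCH models of Engle \cite{En} and Bollerslev \cite{Bo} let the
variance of a return depend on earlier returns. Kl\"uppelberg et al.\ \cite{KLM}
carried the first order model over to continuous time, with a L\'evy process as
noise, and Brockwell et al.\ \cite{BCL} did so for all orders $q\ge p\ge1$. In
their COGARCH($p,q$) model a driving process $S$ determines the log price $G$, the
volatility $V$ and a state $\bY$ in $\R^q$ through
\begin{align*}
dG_t=\sqrt{V_t}\,dS_t,\qquad V_t=\alpha_0+\ba'\bY_{t^-},\qquad
d\bY_t=B\bY_{t^-}dt+\be\,V_t\,d[S,S]^{(d)}_t,
\end{align*}
where $[S,S]^{(d)}$ is the sum of the squared jumps of $S$. To allow for seasonal
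effects, Mohammadi et al.\ \cite{MRM0,MRM} took for $S$ a compound Poisson process
with $\tau$-periodic characteristics, which is a semi-L\'evy process in the sense
of Maejima and Sato \cite{MS}. The main theorem of \cite{MRM} is Theorem 3.2
there. Under an eigenvalue condition on $B$ and a logarithmic moment condition on
the jumps, it states that $\bY_{t+m\tau}$ converges in distribution as
$m\to\infty$, and it characterizes the limit by a fixed point equation. Periodic
stationarity is deduced from it.

The proofs in \cite{BCL,MRM0,MRM} share one plan. The state is written as
$\bY_t=J_{s,t}\bY_s+\bK_{s,t}$, and the matrix $J_{s,t}$ is bounded in a norm
adapted to $B$. Next the vector $\bK_{s,t}$, a sum of a random number of random
matrix products, is shown to have a finite logarithmic moment. Finally one applies
the convergence theorem for random recurrence equations of Brandt \cite{Br} and
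Bougerol and Picard \cite{BP}.

We keep the bound on $J_{s,t}$ and dispense with the other two steps. The jump of
$\bY$ is proportional to the volatility, so a vector $\bv$ with
$\alpha_0+\ba'\bv=0$ is fixed by every jump, whatever its size. The jumps
therefore act linearly on $\bY-\bv$, and the only inhomogeneous term left is the
constant drift $B\bv$. This gives
\begin{align}\label{intro}
\bY_t-\bv=J_{s,t}(\bY_s-\bv)+\int_s^tJ_{u,t}B\bv\,du .
\end{align}
All the noise is now in $J$. By the strong law of large numbers $J_{s,t}$ decays
exponentially as $s\to-\infty$, so the solution started in the remote past has a
limit, for all $t$ and all starting points at once. Convergence in distribution,
the fixed point equation, uniqueness and periodic stationarity are read off from
this one limit.

Several ingredients are known. For $p=q=1$, formula (\ref{intro}) is the
exponential functional by which the volatility is defined in \cite{KLM}, and the
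change of origin amounts to passing from $\bY$ to $V$; see
\cite[Theorem 2.2]{BCL}, and Stelzer \cite[Section 3]{St} for the matrix valued
first order model. In higher dimensions the scalar process has served as an upper
bound for the norm of the state \cite[Lemma 9.1]{BCL}, \cite[Theorem 4.1]{St},
whereas (\ref{intro}) is an identity for the state itself. Linear equations with
matrix valued L\'evy coefficients are treated in general by Behme and Lindner
\cite{BL}. The adapted norm and the bound on $J_{s,t}$ come from \cite{BCL,MRM}.
Starting in the remote past is the backward iteration of Letac \cite{Le}; see also
Diaconis and Freedman \cite{DF}. Our contribution is to make the change of origin
at every order and to base the proof on it. We know of no earlier use of it for
COGARCH($p,q$) processes with $q\ge2$. No result of the cited papers is used in
our proofs.

Section 2 describes the driving process and the model. Section 3 states the
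integral formula, the main theorem and its corollary on periodic stationarity.
Section 4 has three examples, on which the proofs do not depend. The proofs are
collected in Section 5.

\section{The semi-L\'evy driven COGARCH model}

We recall the model of \cite{MRM}. Subsection 2.1 introduces the noise, which we
construct on the whole real line. Subsection 2.2 introduces the state equation and
its solution map.

\subsection{The driving process}

Let $0=s_0<s_1<\dots<s_d=\tau$, and let $A_j=(s_{j-1},s_j]$ have length $|A_j|$.
For $j=1,\dots,d$ fix a rate $\lambda_j\ge0$ and a probability distribution $F_j$
on $\R$.

\begin{definition}\textnormal{\textbf{(Semi-L\'evy compound Poisson process)}}\\
Take a Poisson process of arrival times on $\R$ with rate $\lambda_j$ on
$A_j+\tau\mathbb{Z}$. Given the arrivals, attach to them independent marks $Z_u$,
with distribution $F_j$ if $u\in A_j+\tau\mathbb{Z}$. Call the marked process
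$\Pi$, and put $Z_u=0$ if $u$ is not an arrival. The driving process with drift
$\delta\in\R$ is
\begin{align*}
S_t=\delta t+\sum_{0<u\le t}Z_u,\qquad t\ge0 .
\end{align*}
\end{definition}

The arrivals in $(-\infty,0]$ do not affect $S$, and they can be adjoined to any
given model by enlarging the probability space. We do not impose the assumption
$\int z^2F_j(dz)<\infty$ of \cite{MRM}.

After discarding a null set, every bounded interval contains finitely many
arrivals. The restrictions of $\Pi$ to disjoint intervals are independent, and the
law of $\Pi$ is invariant under translation by $\tau$. Over one period the
expected number of arrivals in $A_j+\tau\mathbb{Z}$ is $\lambda_j|A_j|$. Hence,
for $t\in\R$ and measurable $f\ge0$,
\begin{align}\label{mean}
E\sum_{\substack{t<u\le t+\tau\\ u\text{ an arrival}}}f(Z_u)
=\int_\R f\,d\nu,\qquad\text{where}\quad
\nu:=\sum_{j=1}^d\lambda_j|A_j|F_j .
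\end{align}

\subsection{The state and volatility processes}

Let $q\ge p\ge1$ and $\alpha_0>0$. Let $\alpha_1,\dots,\alpha_q$ and
$\beta_1,\dots,\beta_q$ be real, with $\alpha_p\ne0$, $\beta_q\ne0$ and
$\alpha_i=0$ for $i>p$. Put
\begin{align*}
B=\begin{pmatrix}
0&1&\cdots&0\\
\vdots&\vdots&\ddots&\vdots\\
0&0&\cdots&1\\
-\beta_q&-\beta_{q-1}&\cdots&-\beta_1
\end{pmatrix},\qquad
\ba=\begin{pmatrix}\alpha_1\\ \alpha_2\\ \vdots\\ \alpha_q\end{pmatrix},\qquad
\be=\begin{pmatrix}0\\ \vdots\\ 0\\ 1\end{pmatrix},
\end{align*}
with $B=-\beta_1$ if $q=1$.

\begin{definition}\textnormal{\textbf{(SLD-COGARCH($p,q$) process)}}\\
Let $\bY_0$ be a random vector in $\R^q$ independent of $\Pi$. The state process
is the c\`adl\`ag solution of
\begin{align}\label{sde}
d\bY_t=B\bY_{t^-}dt+\be(\alpha_0+\ba'\bY_{t^-})\,d[S,S]_t,\qquad t>0 .
\end{align}
The volatility is $V_t=\alpha_0+\ba'\bY_{t^-}$, where $\bY_{0^-}:=\bY_0$. When $V$
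is almost surely non-negative, the semi-L\'evy driven COGARCH process is
$G_t=\int_{(0,t]}\sqrt{V_u}\,dS_u$, and its increments of length $l>0$ are
$G^{(l)}_t=G_{t+l}-G_t$.
\end{definition}

Since $[S,S]_t=\sum_{0<u\le t}Z_u^2$, equation (\ref{sde}) says that each path
obeys two rules:
\begin{align}\label{rules}
\frac{d\by_u}{du}=B\by_u\ \text{ between arrivals},\qquad
\by_u=\by_{u^-}+Z_u^2\,\be(\alpha_0+\ba'\by_{u^-})\ \text{ at arrivals}.
\end{align}
For real $s\le t$, let $\Phi_{s,t}(\by)$ be the value at time $t$ of the path that
starts from $\by$ at time $s$ and obeys (\ref{rules}) on $(s,t]$. Then
$\bY_t=\Phi_{0,t}(\bY_0)$ and
\begin{align}\label{flow}
\Phi_{s,w}=\Phi_{t,w}\circ\Phi_{s,t},\qquad s\le t\le w .
\end{align}
Both rules are affine, so $\Phi_{s,t}(\by)=J_{s,t}\by+\bK_{s,t}$ with
$\bK_{s,t}:=\Phi_{s,t}(\mathbf{0})$. If $u_1<\dots<u_n$ are the arrivals in
$(s,t]$, the linear part is
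\begin{align}\label{J}
J_{s,t}=e^{B(t-u_n)}(I+Z_{u_n}^2\be\ba')\,e^{B(u_n-u_{n-1})}\cdots
(I+Z_{u_1}^2\be\ba')\,e^{B(u_1-s)},
\end{align}
read as $e^{B(t-s)}$ if $n=0$. These are the coefficients of
\cite[Theorem 3.1]{MRM}. We identify $\Phi_{s,t}$ with the pair
$(J_{s,t},\bK_{s,t})$. It depends only on the restriction of $\Pi$ to $(s,t]$, and
the rules (\ref{rules}) do not involve the origin of time. So the maps belonging
to disjoint intervals are independent, and
$\Phi_{s+\tau,t+\tau}\eqd\Phi_{s,t}$, where $\eqd$ is equality in distribution.

It remains to fix a norm. Suppose that the eigenvalues $\eta_1,\dots,\eta_q$ of
$B$ are distinct, and let $\eta$ be the largest of their real parts. Given
$r\in[1,\infty]$ and a matrix $P$ with $P^{-1}BP$ diagonal, put
$\|\by\|=\|P^{-1}\by\|_r$, where $\|\cdot\|_r$ is the $\ell^r$-norm on
$\mathbb{C}^q$. The associated operator norm is $\|C\|=\|P^{-1}CP\|_r$. As
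$P^{-1}e^{Bt}P$ is diagonal with entries $e^{\eta_it}$, we have for $t\ge0$ and
$z\in\R$
\begin{align}\label{norm}
\|e^{Bt}\|\le e^{\eta t},\qquad \|I+z^2\be\ba'\|\le1+cz^2,
\qquad\text{where}\quad c:=\|P^{-1}\be\ba'P\|_r .
\end{align}

\section{Periodic stationarity}

Since $\ba\ne\mathbf{0}$, we can fix $\bv\in\R^q$ with
\begin{align}\label{v}
\alpha_0+\ba'\bv=0 ,
\end{align}
for instance $-\alpha_0/\alpha_p$ times the $p$th unit vector. The following
identity holds path by path and needs no stability assumption.

\begin{lemma}\label{lem}
For all real $s\le t$ and all $\by\in\R^q$,
\begin{align}\label{voc}
\Phi_{s,t}(\by)=\bv+J_{s,t}(\by-\bv)+\int_s^tJ_{u,t}B\bv\,du .
\end{align}
\end{lemma}
The proof is P1 in the Appendix.

\medskip
Letting $s\to-\infty$ in (\ref{voc}) leads to the main theorem. Its parts (b) and
(c) are the conclusions of \cite[Theorem 3.2]{MRM}, and part (a) identifies the
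limit.

\begin{theorem}\label{main}
Assume that
\begin{itemize}
\item[(i)] $B$ has distinct eigenvalues, all in the open left half-plane;
\item[(ii)] for some $r\in[1,\infty]$ and some $P$ diagonalizing $B$, the constant
$c$ of (\ref{norm}) satisfies
\begin{align}\label{kappa}
\kappa:=\eta+\frac1\tau\int_\R\log(1+cz^2)\,\nu(dz)<0 .
\end{align}
\end{itemize}
Then the following statements hold.
\begin{itemize}
\item[(a)] Almost surely, for all $t\in\R$ and $\by\in\R^q$,
\begin{align}\label{U}
\lim_{s\to-\infty}\Phi_{s,t}(\by)=\bU^{(t)}:=\bv+\int_{-\infty}^tJ_{u,t}B\bv\,du ,
\end{align}
and the integral converges absolutely.
\item[(b)] For every $t\ge0$, and whatever the law of $\bY_0$, the vector
$\bY_{t+m\tau}$ converges in distribution to $\bU^{(t)}$ as the integer $m$ tends
to infinity.
\item[(c)] For every $t\ge0$, the law of $\bU^{(t)}$ is the unique law on $\R^q$
that solves
\begin{align}\label{fix}
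\bW\eqd J_{t,t+\tau}\bW+\bK_{t,t+\tau},\qquad
\bW\text{ independent of }(J_{t,t+\tau},\bK_{t,t+\tau}).
\end{align}
\end{itemize}
\end{theorem}
The proof is P2 in the Appendix.

\begin{remark}
The hypotheses of \cite[Theorem 3.2]{MRM} are (i) and, for some $r$ and $P$,
\begin{align}\label{old}
\int_\R\log(1+cz^2)\,F_j(dz)<-\frac{\eta\tau}{\Lambda(t+\tau)-\Lambda(t)},
\qquad j=1,\dots,d,\quad t\in[0,\tau],
\end{align}
where $\Lambda(t)$ is the expected number of arrivals in $(0,t]$. The denominator
equals $\sum_j\lambda_j|A_j|$. Multiplying (\ref{old}) by $\lambda_j|A_j|$ and
summing over $j$ gives (\ref{kappa}); if all the rates vanish, then
$\kappa=\eta<0$ directly. So Theorem \ref{main} contains the theorem of \cite{MRM}
in full. Condition (\ref{kappa}) is that of \cite[Theorem 3.1]{BCL}, with the
period average $\nu/\tau$ in place of the L\'evy measure.
\end{remark}

A process $(X_t)_{t\ge0}$ is \emph{strictly periodically stationary} with period
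$\tau$ if $(X_{t+\tau})_{t\ge0}$ has the same finite-dimensional distributions. A
process with finite second moments is \emph{periodically correlated} if its means
and covariances are invariant under this shift. The next result corresponds to
\cite[Corollary 3.3]{MRM}. As in \cite{MRM0}, only the law at time $0$ is
prescribed.

\begin{corollary}\label{cor}
Assume (i) and (ii), and let $\bY_0\eqd\bU^{(0)}$.
\begin{itemize}
\item[(a)] We have $\bY_t\eqd\bU^{(t)}$ for all $t\ge0$, and $(\bY_t,V_t)_{t\ge0}$
is strictly periodically stationary with period $\tau$.
\item[(b)] If $V$ is almost surely non-negative and $l>0$, then
$(G^{(l)}_t)_{t\ge0}$ is strictly periodically stationary with period $\tau$. In
particular, for $t,h\ge0$,
\begin{align*}
E\big(G^{(l)}_t\big)=E\big(G^{(l)}_{t+\tau}\big),\qquad
\operatorname{cov}\big(G^{(l)}_t,G^{(l)}_{t+h}\big)
=\operatorname{cov}\big(G^{(l)}_{t+\tau},G^{(l)}_{t+h+\tau}\big)
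\end{align*}
whenever these moments exist. Thus the increments are periodically correlated if
their second moments are finite.
\end{itemize}
\end{corollary}
The proof is P3 in the Appendix.

\medskip
The existence of the moments in (b) is left implicit in \cite{MRM}. It does not
follow from the other hypotheses, as Example \ref{exmom} shows.

\section{Examples}

We first write out the stationary volatility, and then examine the hypotheses in
two first order models.

\begin{example}
Assume (i), (ii) and $\alpha_1\ne0$. With $\bv=(-\alpha_0/\alpha_1,0,\dots,0)'$ we
have $B\bv=(\alpha_0\beta_q/\alpha_1)\be$, so that
\begin{align}\label{vol}
\alpha_0+\ba'\bU^{(t)}
=\frac{\alpha_0\beta_q}{\alpha_1}\int_{-\infty}^t\ba'J_{u,t}\,\be\,du .
\end{align}
For $p=q=1$ the right side becomes
\begin{align*}
\alpha_0\beta_1\int_{-\infty}^te^{-\beta_1(t-u)}
\prod_{u<w\le t}(1+\alpha_1Z_w^2)\,du ,
\end{align*}
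which is the exponential functional of \cite{KLM} with periodic noise.
\end{example}

In the next two examples $p=q=1$, $\alpha_0=\alpha_1=\beta_1=1$ and $\delta=0$.
Thus $\eta=-1$ and $c=1$.

\begin{example}
Let $d=2$ and $|A_1|=|A_2|=\lambda_1=\lambda_2=1$. Let $F_1$ be uniform on
$\{\pm\sqrt2\}$ and $F_2$ uniform on $\{\pm1\}$. Then (\ref{old}) fails for $j=1$
because $\log3>1$, while $\kappa=-1+\frac12\log6<0$. So (\ref{kappa}) is strictly
weaker than (\ref{old}).
\end{example}

\begin{example}\label{exmom}
Let $d=\tau=\lambda_1=1$, and let $F_1$ be uniform on $\{\pm1\}$. Then (\ref{old})
holds because $\log2<1$. Take $\bY_0\eqd\bU^{(0)}$. Here
$J_{u,t}=e^{-(t-u)}2^{N}$ with $N$ Poisson of mean $t-u$, so $J_{u,t}>0$ and
$E(J_{u,t})=1$. By (\ref{vol}), the volatility is non-negative and
$E(V_0)=\infty$. The event that $(0,l]$ contains exactly one arrival has positive
probability and is independent of $V_0$. On this event, with $u$ the arrival time,
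\begin{align*}
\big(G^{(l)}_0\big)^2=V_u=1+e^{-u}\bY_0\ge e^{-l}V_0 .
\end{align*}
Hence $G^{(l)}_0$ has infinite second moment, although the jumps of $S$ are
bounded.
\end{example}

\section{Appendix}

\noindent\textbf{P1: Proof of Lemma \ref{lem}}

\medskip\noindent
Put $\by_u=\Phi_{s,u}(\by)$ and consider the c\`adl\`ag function
$g(u)=J_{u,t}(\by_u-\bv)$ on $[s,t]$. At an arrival $u\in(s,t]$, equations
(\ref{rules}), (\ref{v}) and (\ref{J}) give
\begin{align*}
\by_u-\bv=(I+Z_u^2\be\ba')(\by_{u^-}-\bv),\qquad
J_{u^-,t}=J_{u,t}(I+Z_u^2\be\ba').
\end{align*}
So $g(u)=g(u^-)$, and $g$ is continuous. Between arrivals,
\begin{align*}
\frac{dg}{du}=-J_{u,t}B(\by_u-\bv)+J_{u,t}B\by_u=J_{u,t}B\bv .
\end{align*}
Therefore $g(t)-g(s)=\int_s^tJ_{u,t}B\bv\,du$, which is (\ref{voc}).
\hfill$\square$

\bigskip
\noindent\textbf{P2: Proof of Theorem \ref{main}}

\medskip
\textbf{Part (a).} By (\ref{J}) and (\ref{norm}),
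\begin{align}\label{bound}
\|J_{s,t}\|\le\exp\big(\eta(t-s)+\xi_{s,t}\big),\qquad\text{where}\quad
\xi_{s,t}:=\sum_{s<u\le t}\log(1+cZ_u^2).
\end{align}
The variables $\xi_{-k\tau,-(k-1)\tau}$, $k\ge1$, are independent and identically
distributed, and by (\ref{mean}) their mean is $(\kappa-\eta)\tau<\infty$. By the
strong law of large numbers, almost surely $\xi_{s,0}/|s|\to\kappa-\eta$ as
$s\to-\infty$ through multiples of $\tau$. Since $\xi_{s,0}$ is monotone in $s$,
the same holds through all real $s$.

Fix such an outcome and any $t\in\R$. The difference $\xi_{s,t}-\xi_{s,0}$ is
constant for $s\le\min(0,t)$, so the exponent in (\ref{bound}) is
$\kappa|s|+o(|s|)$. As $\kappa<0$, the locally bounded function
$s\mapsto\|J_{s,t}\|$ tends to $0$ at $-\infty$ and is integrable on
$(-\infty,t]$. Letting $s\to-\infty$ in (\ref{voc}) gives (\ref{U}).

\medskip
\textbf{Part (b).} Let $s\le t$, and let $\bW$ be any random vector independent of
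$\Pi$. By periodicity and part (a),
\begin{align}\label{back}
\Phi_{s,t+m\tau}(\bW)\eqd\Phi_{s-m\tau,t}(\bW),\qquad\text{and}\qquad
\lim_{m\to\infty}\Phi_{s-m\tau,t}(\bW)=\bU^{(t)}\quad\text{a.s.}
\end{align}
The choice $s=0$, $\bW=\bY_0$ proves (b).

\medskip
\textbf{Part (c).} Letting $s\to-\infty$ in (\ref{flow}) shows that, almost
surely,
\begin{align}\label{inv}
\bU^{(w)}=\Phi_{t,w}\big(\bU^{(t)}\big)\qquad\text{for all }t\le w .
\end{align}
The vector $\bU^{(t)}$ depends only on the restriction of $\Pi$ to $(-\infty,t]$,
so it is independent of $\Phi_{t,t+\tau}$. By periodicity
$\bU^{(t+\tau)}\eqd\bU^{(t)}$. Hence (\ref{inv}) with $w=t+\tau$ shows that
$\bU^{(t)}$ solves (\ref{fix}).

Conversely, given a law that solves (\ref{fix}), take $\bW$ with this law and
independent of $\Pi$. The maps $\Phi_{t+k\tau,t+(k+1)\tau}$, $k\ge0$, are
independent copies of $\Phi_{t,t+\tau}$, so by induction
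$\Phi_{t,t+m\tau}(\bW)\eqd\bW$ for every $m$. Now (\ref{back}) with $s=t$ gives
$\bW\eqd\bU^{(t)}$.
\hfill$\square$

\bigskip
\noindent\textbf{P3: Proof of Corollary \ref{cor}}

\medskip\noindent
The vectors $\bY_0$ and $\bU^{(0)}$ have the same law, and each is independent of
the restriction of $\Pi$ to $(0,\infty)$. Replacing $\bY_0$ by $\bU^{(0)}$
therefore leaves the joint law of $\bY$ and $S$ unchanged. By (\ref{inv}) we then
have, almost surely,
\begin{align*}
\bY_t=\bU^{(t)},\qquad V_t=\alpha_0+\ba'\lim_{u\uparrow t}\bU^{(u)},\qquad t\ge0 .
\end{align*}
The second formula is valid at $t=0$ because $0$ is almost surely not an arrival.
In case (b) we also have
\begin{align*}
G^{(l)}_t=\delta\int_t^{t+l}\sqrt{V_u}\,du+\sum_{t<u\le t+l}\sqrt{V_u}\,Z_u .
\end{align*}
By (\ref{J}) and (\ref{U}), moving every marked arrival from $u$ to $u-\tau$ turns
$\bU^{(t)}$ into $\bU^{(t+\tau)}$ for all $t$. It therefore turns $\bY_t$, $V_t$
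and $G^{(l)}_t$ into $\bY_{t+\tau}$, $V_{t+\tau}$ and $G^{(l)}_{t+\tau}$ for all
$t\ge0$. This translation preserves the law of $\Pi$, which proves (a) and (b).
\hfill$\square$

\end{document}
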